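\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{sigmodel}{Signal Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\Nhat}{\hat{N}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\sys}{\sigma_{sys}}
\newcommand{\blk}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Screened KF-CS: Matching the Genie-Aided Kalman Filter with Optimal Delay and Optimal Cost per Support Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study causal reconstruction of a sparse Gaussian random walk in $\mathbb{R}^m$, with unknown and changing support of size at most $S$, from noisy undersampled measurements. We give a variant of Kalman filtered compressed sensing (KF-CS) that needs no initialization and allows support additions and removals at arbitrary times. It comes close to the Kalman filter that knows the support, with a probability that does not decay over time, provided only that every $S+1$ columns of the measurement matrix are linearly independent. Under a restricted isometry condition, its settling delay and its total excess error per support change both have the optimal order. We prove the matching lower bounds.
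\end{abstract}

\section{Introduction}

Suppose that a time sequence of sparse signals is to be reconstructed causally from a small number of noisy linear measurements per frame, as in real-time dynamic MRI. If the nonzero coefficients follow Gaussian random walks, the noise is Gaussian and the support is known, the best estimate is given by a Kalman filter (KF) on that support. This is the \emph{genie-aided KF}. When the increments have standard deviation $\sys$ and the noise has standard deviation $\sigma\ge\sys$, it averages over about $L=\lceil\sigma/\sys\rceil$ frames. Its mean squared error (MSE) per coefficient is then of order $\sigma^2/L$, compared with $\sigma^2$ for single-frame least squares (LS).

For an unknown support, Vaswani \cite{kfcsicip,kfcs} proposed KF-CS, which detects new coefficients by running the Dantzig selector \cite{dantzig} on the KF residual. Theorem 1 of \cite{kfcs} shows that KF-CS comes close to the genie-aided KF after the $j$-th addition time, with probability $(1-\eps)^{j+2}$. It assumes an exactly known initial support, bounded noise, no removals, finitely many addition times, and enough measurements for single-frame compressed sensing (CS). The addition times must be separated by a detection delay of order $SS_a^2\lambda_{DS}^2/(\eps^2\sys^2)$ plus a KF settling time that is not quantified. Here $S_a$ is the number of simultaneous additions and $\lambda_{DS}$ is the parameter of the Dantzig selector. Stability under weaker assumptions is posed there as an open direction. \emph{Our goal} is to remove these assumptions and to determine how much delay and error an unknown support must cost.

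We propose \emph{screened KF-CS}. It looks for the support in a window of averaged observations, confirms the candidates by LS, and clips the KF prediction to a box around a pilot estimate. We prove the following.
\begin{enumerate}
\item \emph{Stability.} At any time preceded by $\tau$ frames without a support change, with probability $1-\eps$, the support estimate is exact and the squared distance to the genie-aided KF is at most $\eps\sigma\sys$. Nothing is assumed about earlier supports. It suffices that every $S+1$ columns of the measurement matrix be independent.
\item \emph{Optimal delay.} Under the restricted isometry property (RIP), and for $L\le m$ and $\log m\le S/\eps$, the delay is $\tau=O(L\sqrt{\log(m/\eps)\log(S/\eps)})$. No estimator has a delay of smaller order.
\item \emph{Optimal cost per change.} The support may also change in every frame. Under the RIP and Gaussian noise, for $L$ and the horizon polynomial in $m$, each addition or removal adds $O(\sigma^2\log m)$ to the total MSE of the genie-aided KF. Every estimator pays $\Omega(\sigma^2\log(m/S))$.
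\end{enumerate}

The closest work after \cite{kfcs} is the stability theory of LS-CS \cite{lscs} and of modified-CS \cite{zhan}, reviewed in \cite{review}. Zhan and Vaswani \cite{zhan} allow changes in every frame. They assume bounded noise, an accurate start and few small coefficients, and their error bounds are at the single-frame noise level. Charles, Balavoine and Rozell \cite{charles} bound the error of an $\ell_1$ dynamic filter in terms of worst-case noise and innovation norms. Kim, Lee and Ye \cite{kim} track supports exactly from several noiseless snapshots per frame. These results do not compare the estimate with the genie-aided KF, and we know of no earlier one that gives the optimal delay or excess error relative to it. The known tools that we use are credited in Sec.~\ref{sec:ideas}.

\emph{The paper is organized as follows.} Sec.~\ref{sec:alg} gives the signal model and the algorithm. Sec.~\ref{sec:steps} analyzes the screening and pilot steps. The stability result is in Sec.~\ref{sec:stab}, the lower bounds are in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:concl} concludes. Proofs are in the Appendix.

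\subsection{Notation and Problem Definition}

For $T\subseteq[1,m]$, $A_T$ is the submatrix of columns in $T$, and $I_T$ is the $m\times m$ coordinate projection onto $T$. The pseudo-inverse $A_T^\dag$ is padded with zero rows so that it has $m$ rows. A prime denotes transposition and $\triangle$ denotes symmetric difference. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The rows of a matrix $X$ are $X_i$, and $\|X\|_{2,1}=\sum_i\|X_i\|$. The RIP constant $\delta_S$ is the least $\delta$ such that all eigenvalues of $A_T'A_T$ lie in $[1-\delta,1+\delta]$ whenever $|T|\le S$.

The observations are
\begin{equation}
y_t=Ax_t+w_t,\qquad t\ge1,
\end{equation}
where $A$ is $n\times m$ with unit norm columns $a_i$, $n\le m$ and $m\ge3$. The $w_t$ are i.i.d., independent of the signal, with mean zero and covariance $\sigma^2I$. We want to estimate $x_t$ from $y_1,\dots,y_t$, with memory and computation per frame that do not grow with $t$.

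\begin{ass}\label{ass}
For known $S\ge1$ and $\Gamma\ge2$, we have $\sys\le\Gamma\sigma$ and $\E e^{v'w_t}\le e^{\Gamma\sigma^2\|v\|^2/2}$ for all $v$. Moreover, one of the following holds.
\begin{itemize}
\item[(A1)] All eigenvalues of $A_T'A_T$ lie in $[1/\Gamma,\Gamma]$ whenever $|T|\le S+1$.
\item[(A2)] $\delta_{4S}\le1/4$.
\end{itemize}
\end{ass}

Assumption~\ref{ass} is in force throughout. Condition (A2) implies (A1), and we give a version of the algorithm for each. A set is \emph{admissible} if its size is at most $S$ in version (A1), or less than $2S$ in version (A2). In both versions, the eigenvalues of $A_T'A_T$ lie in $[1/\Gamma,\Gamma]$ for admissible $T$. The letters $C,c$ denote positive constants that depend only on $\Gamma$ and may change from line to line.

\section{Screened KF-CS}\label{sec:alg}

\subsection{Signal Model}

\begin{sigmodel}\label{model}
The supports $N_0,N_1,\dots$ are arbitrary deterministic unknown sets, and
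\[
x_0\sim\mathcal N(0,\sigma_{sys,0}^2I_{N_0}),\qquad x_t=I_{N_t}(x_{t-1}+\nu_t),\qquad \nu_t\sim\mathcal N(0,\sys^2I),
\]
with $x_0,\nu_1,\nu_2,\dots$ independent.
\end{sigmodel}

An added coefficient thus starts from zero, and a removed one jumps to zero. This is Signal Model 1 of \cite{kfcs} without its schedule of change times. We say that $i$ is \emph{active} at $s$ if $i\in N_s$, and that it \emph{changes} at $s$ if $i\in N_s\triangle N_{s-1}$.

\begin{definition}[Genie-aided KF]
Let $x_t^o$ be the linear minimum MSE estimate of $x_t$ from $y_1,\dots,y_t$ when all supports are known, and let $P_t^o$ be its error covariance. Its prediction is $x_t^-=I_{N_t}x_{t-1}^o$ and its innovation is $\iota_t=y_t-Ax_t^-$. Thus $x_t^o=x_t^-+\sigma^{-2}P_t^oA'\iota_t$ \cite{ekf}. For an estimate $\xhat_t$, let $\diff_t=\xhat_t-x_t^o$.
\end{definition}

\subsection{The Screened KF-CS Algorithm}

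Fix $\eps\in(0,1/2]$ and set
\begin{gather}
L=\lceil\sigma/\sys\rceil,\qquad \ell=\Big\lceil C_0\log\frac{S\log(mL)}{\eps}\Big\rceil,\qquad h=\ell+\lceil2\log(mL)\rceil,\nonumber\\
H=\begin{cases}S^2h&\text{in version (A1)},\\ h&\text{in version (A2)},\end{cases}\qquad
B=\lceil\sqrt{H\ell}\,\rceil,\qquad \lambda=C_1\sigma\sqrt H,\qquad \tau=5BL.\label{params}
\end{gather}
The constants $C_1$ and $C_0$ are large and depend only on $\Gamma$. We choose $C_1$ first, and the constants in our lemmas do not depend on $C_0$. Note that $h=O(\log(mL/\eps))$ and $\ell\le B\le\min(H,Sh)$.

Divide time into blocks $\blk_k=\{kL+1,\dots,(k+1)L\}$. Define
\[
\bar y_k=L^{-1/2}\sum_{s\in\blk_k}y_s,\qquad Y^k=[\bar y_{k-B},\dots,\bar y_{k-1}].
\]
Define $\bar x_k$ and $X^k,W^k,Z^k$ in the same way from $x_s,w_s$ and the LS estimates $z_s$ below. For admissible $T$, let $P(T)$ be the steady-state KF error covariance for the fixed support $T$. It vanishes outside $T\times T$, and on $T\times T$ it equals
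\begin{equation}\label{PT}
\tfrac12\big[\big(\sys^4I+4\sys^2\sigma^2(A_T'A_T)^{-1}\big)^{1/2}-\sys^2I\big].
\end{equation}

\emph{The algorithm is as follows.} Set $y_s,z_s,\xhat_s$ to zero for $s\le0$, and set $T_k=F_k=\emptyset$ for $k<0$. At the start of block $k\ge0$, do steps 1 and 2. For each $s\in\blk_k$, do steps 3 and 4.

\begin{enumerate}
\item \emph{Screening.} In version (A1), let $T_k$ be the set of $i$ for which
\begin{equation}\label{music}
\min_{v\in\mathbb R^B}\ \sqrt{S+1}\,\|A'(Y^kv-a_i)\|_\infty+\frac{\lambda}{\sqrt S}\|v\|\ \le\ \frac1{2\Gamma}.
\end{equation}
In version (A2), let $T_k$ index the nonzero rows of the least-norm solution of
\begin{equation}\label{glasso}
\min_X\ \tfrac12\|Y^k-AX\|_F^2+\lambda\|X\|_{2,1}.
\end{equation}
If $T_k$ is not admissible, replace it by $\emptyset$.

\item \emph{Confirmation.} Let $F_k=\{i\in T_k:\|Z^k_i\|>2\lambda\}$.

\item \emph{LS and pilot.} Compute $z_s=A_{T_k}^\dag y_s$ and the averages $z_s^{(j)}=j^{-1}\sum_{u=s-j+1}^sz_u$ for $1\le j\le L$. Set
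\begin{equation}\label{pilot}
\tilde x_{s,i}=\begin{cases}0&\text{if }|z^{(L)}_{s,i}|>2|z^{(j)}_{s,i}|+4\lambda/\sqrt j\text{ for some }j\le L,\\ z^{(L)}_{s,i}&\text{otherwise.}\end{cases}
\end{equation}

\item \emph{Clipping and KF update.} Let $\rho=5\lambda/\sqrt L$. For $i\in F_k$, let $\check x_{s,i}$ be the point of $[\tilde x_{s,i}-\rho,\tilde x_{s,i}+\rho]$ nearest to $\xhat_{s-1,i}$. For $i\notin F_k$, let $\check x_{s,i}=0$. Output $\Nhat_s=F_k$ and
\[
\xhat_s=\check x_s+\sigma^{-2}P(F_k)A'(y_s-A\check x_s).
\]
\end{enumerate}

\subsection{Discussion of the Algorithm}\label{sec:ideas}

Each block needs one convex program in version (A2) and $m$ convex programs in version (A1). The algorithm stores $B$ block sums of $y$ and $z$ and the last $L$ LS estimates. This is more than KF-CS stores, but it does not grow with time. It is important for the analysis that $T_k$ and $F_k$ depend only on observations made before block $k$.

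Several ingredients are known. Treating a window of frames as a jointly sparse problem was proposed in \cite{zhangrao}; see also \cite{kim}. Program (\ref{glasso}) is the group Lasso \cite{yuanlin}, and our bound on the size of its support follows the Lasso argument of \cite{brt}; see also \cite{ftz}. Test (\ref{music}) is a regularized form of the MUSIC range test, which is known to need only $S+1$ noiseless measurements \cite{feng,davies}. Confirming candidates by LS comes from \cite{kfcs,lscs,zhan}. Rule (\ref{pilot}) compares averages at different scales, in the manner of Lepski \cite{lepski}.

\section{Analyzing the Screening and Pilot Steps}\label{sec:steps}

\begin{definition}[Regular time]
A time $t\ge1$ is \emph{regular} if $|\bigcup_{t-\tau\le s\le t}N_s|\le S$, and either $t\ge\tau$ or $N_0=\emptyset$. When $N_0=\emptyset$ we put $N_s=\emptyset$ and $x_s=\nu_s=0$, $w_s=0$ for $s\le0$. The number of recent support changes is
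\[
M_t=\sum_{t-\tau<s\le t}|N_s\triangle N_{s-1}|.
\]
\end{definition}

In all lemmas and proofs we scale so that $\sigma=1$, and we write $q=\sys^2$. Then $1\le qL^2\le\Gamma^2$. We fix a regular time $t\in\blk_K$. By causality we may assume that $N_s=N_t$ for $s>t$. Blocks $K-4B,\dots,K$ all lie after time $t-\tau$.

An $\ell_2$ error bound for CS controls all coefficients together, so a detection threshold derived from it grows with $S$. This causes the factor $S$ in the delay of \cite{kfcs}. We instead fix the noise and all coefficients but one. Under (A2), the trajectories of that coefficient for which screening misses it lie in a ball of radius $O(\lambda)$. The center of the ball is unknown, but a random walk is unlikely to stay in \emph{any} such ball.

\begin{lemma}\label{lem:screen}
For each $k\in[K-3B,K]$ there is an event $\mathcal E_k$ with $\Pr(\mathcal E_k^c)\le3m^2e^{-h}$ and the following property. If $i$ is active throughout blocks $k-b,\dots,k-1$, where $0\le b\le B$, then
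\[
\Pr(i\notin T_k,\ \mathcal E_k)\le3e^{-cb^2/H}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:screen}. Next, for $s\in\blk_k$ with $k\ge K-3B$, write
\begin{equation}\label{zdecomp}
z_s=x_s+g_s+\xi_s,\qquad \xi_s=A_{T_k}^\dag w_s,\qquad g_s=(A_{T_k}^\dag A-I)I_{T_k^c}x_s .
\end{equation}
The bias $g_s$ comes from missed coefficients and satisfies $\|g_s\|\le(1+\Gamma)\|I_{T_k^c}x_s\|$. Let $\gamma_{k,i}^2=\sum_{s\in\blk_{k-1}\cup\blk_k}g_{s,i}^2$. Let $\omega_{k,i}$ be the largest absolute value of a sum of the $\nu_{s,i}$ over a subinterval of $\blk_{k-1}\cup\blk_k$. The next lemma is deterministic. It says that a removal costs the pilot $O(\lambda^2)$, however large the removed coefficient was.

\begin{lemma}\label{lem:pilot}
Let $k\in[K-2B,K]$. Suppose that $\omega_{k,i}\le\lambda/(2\sqrt L)$, and that every sum of $j\le L$ consecutive $\xi_{s,i}$ in $\blk_{k-1}\cup\blk_k$ has absolute value at most $\lambda\sqrt j/2$. Then
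\begin{enumerate}
\item $\sum_{s\in\blk_k}(\tilde x_{s,i}-x_{s,i})^2\le C(\lambda^2+\gamma_{k,i}^2)$;
\item if $i$ does not change in $\blk_{k-1}\cup\blk_k$ and $\gamma_{k,i}\le\lambda$, then $|\tilde x_{s,i}-x_{s,i}|\le3\lambda/\sqrt L$ for all $s\in\blk_k$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pilot}.

\section{Screened KF-CS Error Stability}\label{sec:stab}

The argument has three parts. First, we bound the support errors linearly in $M_t$. Second, we do the same for the difference between the genie's covariance and the steady-state covariance. Third, we show that the clipped KF contracts toward the genie-aided KF, up to these two perturbations. Clipping also bounds the error inherited from the distant past, so failure probabilities do not accumulate over time.

\subsection{The Stability Result}

Let $x^*_{k,i}=\max_{s\in\blk_k}|x_{s,i}|$, and let $\gamma_i^2$ be the sum of $g_{s,i}^2$ over blocks $K-3B,\dots,K$.

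\begin{lemma}\label{lem:support}
There is an event $\G$ with $\Pr(\G^c)\le CSBe^{-c\ell}$ such that the following hold, with $k$ ranging over $[K-2B,K]$.
\begin{enumerate}
\item On $\G$, the assumptions of Lemma~\ref{lem:pilot} on $\omega$ and $\xi$ hold for all $i$ and $k$.
\item If $M_t=0$, then on $\G$ we have $F_k=N_t$ for all $k$ and $\gamma_i=0$ for all $i$.
\item $\E\big[\one_\G\big(\sum_i\gamma_i^2+L\sum_k\sum_{i\notin F_k}(x^*_{k,i})^2\big)\big]\le CHM_t$.
\item $\E[\one_\G|F_k\triangle N_s|]\le CM_t$ for all $k$ and $s\in\blk_k$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:support}. The next lemma is a quantitative counterpart of \cite[Lemma 2]{kfcs} that allows the support to keep changing. Let $J(T)=I_T-P(T)A'AI_T$.

\begin{lemma}\label{lem:genie}
For admissible $T$ and $\tilde T$,
\[
\|P(T)\|\le C/L,\qquad\|J(T)\|\le1-c/L,\qquad\|P(T)-P(\tilde T)\|_*\le C|T\triangle\tilde T|/L .
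\]
For $(K-2B)L\le s\le(K+1)L$,
\[
\|P_s^o\|\le C/L,\qquad\|P_s^o-P(N_s)\|_*\le C(M_t+Se^{-cB})/L .
\]
\end{lemma}

The proof is in Appendix~\ref{app:genie}. We can now state the main result, in the original units.

\begin{theorem}[Screened KF-CS Stability]\label{thm:main}
Assume Signal Model~\ref{model} and Assumption~\ref{ass}, and run screened KF-CS with the parameters (\ref{params}). Let $t$ be any regular time.
\begin{enumerate}
\item If $M_t=0$, then
\[
\Pr\big(\Nhat_t=N_t\text{ and }\|\diff_t\|^2\le\eps\,\sigma\sys\big)\ge1-\eps .
\]
\item If the noise is Gaussian, then, for any value of $M_t$, there is an event $\G_t$ of probability at least $1-\eps$ such that
\[
\E\Big[\one_{\G_t}\sum_{t-\tau/5<s\le t}\|\diff_s\|^2\Big]\le C\sigma^2(HM_t+\eps).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first claim applies directly to the models of \cite{kfcs}.

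\begin{corollary}\label{cor:periodic}
Suppose that $|N_t|\le S$ for all $t$, that additions occur only at the times $t_j=1+jd$, and that removals occur only at the times $t_{j+1}-1$. Then the conclusion of the first claim holds for every $j\ge0$ and every $t\in[t_j+\tau,t_{j+1}-2]$. If there are no removals, it holds on $[t_j+\tau,t_{j+1}-1]$.
\end{corollary}

The second claim bounds the total excess MSE, with no exceptional event and no spacing between changes.

\begin{corollary}\label{cor:regret}
Assume (A2), Gaussian noise and $N_0=\emptyset$. Take $\eps=(mLt_{\max})^{-4}$ and suppose that all $t\le t_{\max}$ are regular. If $M$ additions and removals occur up to time $t_{\max}$, then
\[
\sum_{t=1}^{t_{\max}}\big(\E\|\xhat_t-x_t\|^2-\E\|x_t^o-x_t\|^2\big)=\sum_{t=1}^{t_{\max}}\E\|\diff_t\|^2\le C\sigma^2(M+1)\log(mLt_{\max}).
\]
\end{corollary}

This is also proved in Appendix~\ref{app:main}.

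\subsection{Discussion}

The table compares Theorem~\ref{thm:main} with \cite[Theorem 1]{kfcs}. It shows orders of magnitude for fixed $\Gamma$, $\sys\le\sigma$, $L\le m$ and $\log m\le S/\eps$, with the customary choice $\lambda_{DS}^2\asymp\sigma^2\log m$.

\begin{center}\small
\begin{tabular}{l|c|c|c}
 & \cite[Theorem 1]{kfcs} & Version (A1) & Version (A2)\\\hline
Matrix & $\delta_{2S}+\theta_{S,2S}<1$ & any $S+1$ columns independent & $\delta_{4S}\le1/4$\\
Initial support & known & unknown & unknown\\
Removals & none & allowed & allowed\\
Probability & $(1-\eps)^{j+2}$ & $1-\eps$ & $1-\eps$\\
Delay & $SS_a^2L^2\eps^{-2}\log m+\tau_{KF}$ & $SL\sqrt{\log\frac m\eps\log\frac S\eps}$ & $L\sqrt{\log\frac m\eps\log\frac S\eps}$\\
Cost per change & no bound & $\sigma^2S^2\log\frac m\eps$ & $\sigma^2\log\frac m\eps$
\end{tabular}
\end{center}

Here $\theta_{S,2S}$ is the restricted orthogonality constant and $\tau_{KF}$ is the KF settling time of \cite{kfcs}. The matrix condition of \cite{kfcs} implies (A1) with $\Gamma=\max\{2,(1-\delta_{2S})^{-1}\}$, and bounded noise is sub-Gaussian. So every system covered by that theorem is covered by Corollary~\ref{cor:periodic} for a suitable $\Gamma$.

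A generic matrix with $n=S+1$ rows satisfies (A1), although $\Gamma$, and hence the delay, may then be large. This is within one measurement of what the genie needs. Indeed, if $n<S$ and the support is a fixed set $N$ of size $S$, the component of the signal in the null space of $A_N$ is a random walk independent of the observations.

The steady-state MSE of the genie on a support of size $S$ is of order $S\sigma^2/L$. By Corollary~\ref{cor:regret}, the average excess MSE is negligible on this scale when $(M+1)/t_{\max}\ll S/(L\log(mLt_{\max}))$. For large $S$ this allows many changes in every frame.

Our result has some limits. It concerns a modified algorithm, and we make no new claim about the original KF-CS. The support guarantee holds at each time separately, whereas the bounded-noise guarantee of \cite{kfcs} is joint over finitely many addition times. The constants are not optimized, and they grow with $\sys/\sigma$ when this ratio is large. In that regime the detection delay of \cite{kfcs} can be the smaller one.

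\section{Lower Bounds}\label{sec:lower}

The following bounds hold for every causal estimator, whatever its memory and running time, and for every matrix satisfying (A1), including $A=I$.

\begin{theorem}\label{thm:lower}
Assume (A1), Gaussian noise and $\sys\le\sigma$. Consider the support sequences with $N_0=\emptyset$ and $N_s=N$ for all $s\ge1$, where $|N|=S$. Fix any causal estimator.
\begin{enumerate}
\item If $m\ge2S$ and $\eps\le c$, there is an $N$ such that
\[
\Pr(\|\diff_t\|^2>\eps\,\sigma\sys)>\eps\quad\text{at}\quad t=\Big\lfloor\frac{\sigma}{12\sys}\sqrt{\log(m/\eps)\log(S/\eps)}\Big\rfloor .
\]
\item If $m\ge CS$, there are an $N$ and a $t\le L\sqrt{\log(m/S)}$ such that
\[
\sum_{s=1}^t\E\|\diff_s\|^2\ge c\,\sigma^2S\log(m/S).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By the first claim, the delay of version (A2) is optimal up to a constant factor when $L\le m$ and $\log m\le S/\eps$. The second claim involves $M=S$ changes. So the cost per change in Corollary~\ref{cor:regret} is optimal up to a constant factor when $L$ and $t_{\max}$ are polynomial in $m$ and, say, $S\le m^{0.9}$.

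\section{Conclusions and Future Work}\label{sec:concl}

We showed that the genie-aided KF can be tracked uniformly over time, without initialization and with removals, from as few as $S+1$ measurements per frame. Under the RIP we determined the order of the settling delay and of the excess error per support change.

The best delay when $n$ lies between $S+1$ and $S\log(m/S)$ remains open. It would also be useful to extend the second claim of Theorem~\ref{thm:main} to non-Gaussian noise, and to adapt to an unknown $\sys$.

\appendix

A random variable $\chi$ is $V$-sub-Gaussian if $\E e^{\theta\chi}\le e^{\theta^2V/2}$ for all $\theta$. Then $\Pr(|\chi|>u)\le2e^{-u^2/(2V)}$ and $\E e^{\chi^2/(4V)}\le\sqrt2$. Hence, if each of $\chi_1,\dots,\chi_j$ is $V$-sub-Gaussian given the past, their sum is $jV$-sub-Gaussian and
\begin{equation}\label{tail}
\Pr\big(\chi_1^2+\dots+\chi_j^2>4V(j+h)\big)\le e^{-h}.
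\end{equation}

\subsection{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

Drop the superscript $k$, so that $Y=AX+W$. The rows of $X$ are independent of each other and of $W$. They vanish outside a deterministic set $U$ with $|U|\le S$. The case $b=0$ is trivial, so let $i$ be active throughout the last $b\ge1$ blocks of the window.

\emph{A small-ball bound.} For every fixed affine subspace $\mathcal V$ of dimension at most $D$, and every $R\ge\sqrt B$, we claim that
\begin{equation}\label{smallball}
\Pr(\mathrm{dist}(X_i,\mathcal V)\le R)\le3\exp\Big(-\frac{cb^2}{(D+1)R^2}\Big).
\end{equation}
We may assume that $b^2\ge196(D+1)R^2$, since otherwise the bound exceeds one for small $c$. Let $u=\lceil48R^2/b\rceil\le49R^2/b$ and $r=\lfloor b/(2u)\rfloor$. Then $r\ge2(D+1)$ and $r\ge b/(4u)\ge b^2/(196R^2)$.

Among the $b$ blocks, choose $r$ disjoint groups of $2u$ consecutive blocks. For each group, take the unit vector equal to $-(2u)^{-1/2}$ on its first half and $(2u)^{-1/2}$ on its second half. Its inner product with $X_i$ is $(2uL)^{-1/2}$ times a sum of the increments inside the group, with weights $1,2,\dots,uL,\dots,2,1$. These $r$ inner products are therefore i.i.d.\ centered Gaussians with variance at least $q(uL)^2/3\ge u^2/3$.

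Project onto an $(r-D)$-dimensional subspace of the span of these unit vectors that is orthogonal to the directions of $\mathcal V$. The event in (\ref{smallball}) puts the projection of $X_i$ in a fixed ball of radius $R$. Among balls of a given radius, the centered one has the largest centered Gaussian measure \cite{anderson}. Also $3R^2/u^2\le r/4\le(r-D)/2$. By the Chernoff bound for a chi-square variable, the probability is at most $e^{-(r-D)/16}\le e^{-r/32}$. This proves (\ref{smallball}).

\emph{Version (A1).} Let $\lambda_1=\lambda/\sqrt S=C_1\sqrt{Sh}$. For $j\notin U$, let $\beta^j$ be the vector supported on $U\cup\{j\}$ with $a_j'A\beta^j=1$ and $A_U'A\beta^j=0$. It is a column of the inverse Gram matrix of $U\cup\{j\}$. So $\|\beta^j\|_1\le\Gamma\sqrt{S+1}$ and $\|A\beta^j\|\le\Gamma$. For $j\in U$, let $X_j^\perp$ be the component of $X_j$ orthogonal to the other rows, written as a column vector. Let $\mathcal E_k$ be the event that
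\[
\|W'A\beta^j\|\le\lambda_1\|A\beta^j\|\quad(j\notin U),\qquad
\sqrt{S+1}\,\|A'WX_j^\perp\|_\infty\le\lambda_1\|X_j^\perp\|\quad(j\in U).
\]
Since $B\le Sh$ and $W$ is independent of $X$, the tail bounds above give $\Pr(\mathcal E_k^c)\le3m^2e^{-h}$ for large $C_1$.

On $\mathcal E_k$, for $j\notin U$ and every $v$,
\[
1=(A\beta^j)'(a_j-Yv)+(A\beta^j)'Wv\le\Gamma\big(\sqrt{S+1}\,\|A'(Yv-a_j)\|_\infty+\lambda_1\|v\|\big).
\]
So $j$ fails test (\ref{music}), and the selected set is admissible. If $\|X_i^\perp\|\ge4\Gamma\lambda_1$, take $v=X_i^\perp/\|X_i^\perp\|^2$. Then $Yv-a_i=Wv$, so the objective in (\ref{music}) is at most $2\lambda_1\|v\|\le1/(2\Gamma)$, and $i$ is selected. Now condition on the other rows and apply (\ref{smallball}) to their span, with $D=S-1$ and $R=4\Gamma\lambda_1$. Since $(D+1)R^2\le CH$, the lemma follows.

\emph{Version (A2).} Let $\mathcal E_k=\{\max_j\|a_j'W\|\le\lambda/25\}$. By (\ref{tail}), $\Pr(\mathcal E_k^c)\le me^{-h}$ for large $C_1$. We first show that, on $\mathcal E_k$, every solution $\hat X$ of (\ref{glasso}) has fewer than $2S$ nonzero rows.

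Let $E=\hat X-X$. Optimality says that $A'(W-AE)/\lambda$ is a subgradient of $\|\cdot\|_{2,1}$ at $\hat X$. Taking the inner product with $E$ gives
\begin{equation}\label{basic}
\|AE\|_F^2\le\tfrac{26}{25}\lambda\|I_UE\|_{2,1}-\tfrac{24}{25}\lambda\|I_{U^c}E\|_{2,1}.
\end{equation}
Split $U^c$ into sets $U_1,U_2,\dots$ of size $S$ (the last may be smaller), in decreasing order of the row norms of $E$. Let $E^0=I_{U\cup U_1}E$. We have $\sum_{j\ge2}\|I_{U_j}E\|_F\le\|I_{U^c}E\|_{2,1}/\sqrt S$, so the RIP gives
\[
\|AE^0\|_F^2\le\|AE^0\|_F\|AE\|_F+\tfrac14\|E^0\|_F\|I_{U^c}E\|_{2,1}/\sqrt S .
\]
Since $\|E^0\|_F\le\sqrt{4/3}\,\|AE^0\|_F$, it follows that
\[
\|I_UE\|_{2,1}\le\sqrt S\|E^0\|_F\le\sqrt{4S/3}\,\|AE\|_F+\tfrac13\|I_{U^c}E\|_{2,1}.
\]
Substituting in (\ref{basic}) yields $\|AE\|_F\le\frac{26}{25}\lambda\sqrt{4S/3}$. Each nonzero row $j$ of $\hat X$ has $\|a_j'AE\|\ge\frac{24}{25}\lambda$. If there were $2S$ such rows, we would have $2S(\frac{24}{25}\lambda)^2\le\frac54\|AE\|_F^2$. This would give $2\cdot24^2\le\frac53\cdot26^2$, which is false.

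Now fix $W$ and all rows of $X$ except row $i$. Let $\mathcal M$ be the set of values of $X_i$ for which (\ref{glasso}) has a solution with fewer than $2S$ nonzero rows and with row $i$ equal to zero. Take two values in $\mathcal M$, with difference $d$, such solutions $\hat X^1,\hat X^2$, and residuals $R^1,R^2$. Then
\[
R^1-R^2=a_id-A(\hat X^1-\hat X^2).
\]
The right side is $A$ times a matrix with at most $4S$ nonzero rows, whose row $i$ is $d$. Therefore
\[
\tfrac34\|d\|^2\le\|R^1-R^2\|_F^2=\langle a_i'(R^1-R^2),d\rangle-\langle A'(R^1-R^2),\hat X^1-\hat X^2\rangle\le2\lambda\|d\|.
\]
The last step uses $\|a_i'R^1\|,\|a_i'R^2\|\le\lambda$ and the monotonicity of the subdifferential. So $\mathcal M$ lies in a ball of radius $8\lambda/3$ that does not depend on $X_i$. On $\mathcal E_k$, $i\notin T_k$ implies $X_i\in\mathcal M$. Apply (\ref{smallball}) with $D=0$. \hfill$\blacksquare$

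\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Drop the index $i$. Let $a$ be the value of $x$ at the first time of $\blk_{k-1}$. Let $s_0$ be the first time in $\blk_{k-1}\cup\blk_k$ at which the coefficient is inactive, with $s_0=\infty$ if there is none. Put $\phi_s=a\one\{s<s_0\}$. On these two blocks $|x_s-\phi_s|\le\omega_k\le\lambda/(2\sqrt L)$. Using the superscript $(j)$ for averages as in step 3, we get
\begin{equation}\label{step}
|z_s^{(j)}-\phi_s^{(j)}|\le|g_s^{(j)}|+\lambda/\sqrt j\qquad(s\in\blk_k,\ j\le L).
\end{equation}

For the second claim, $\phi$ is constant and $|g_s^{(j)}|\le\gamma_k/\sqrt j\le\lambda/\sqrt j$. So $|z_s^{(j)}-\phi_s|\le2\lambda/\sqrt j$ for all $j$. The test in (\ref{pilot}) cannot fire, so $\tilde x_s=z_s^{(L)}$, and the claim follows.

For the first claim, let $g_s^*=\max_{j\le L}|g_s^{(j)}|$. The Hardy--Littlewood maximal inequality on $\ell_2(\mathbb Z)$ gives $\sum_{s\in\blk_k}(g_s^*)^2\le C\gamma_k^2$. It is therefore enough to show that
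\begin{equation}\label{pilotpt}
|\tilde x_s-\phi_s|\le C\big(g_s^*+\lambda/\sqrt L\big)+|a|\,\one\{s\ge s_0,\ (s-s_0+1)a^2\le784\lambda^2\},
\end{equation}
because the squares of the last term sum to at most $784\lambda^2$.

Let $s<s_0$. If the test does not fire, (\ref{pilotpt}) follows from (\ref{step}) with $j=L$. If it fires at $j$, then
\[
|a|+g_s^*+\lambda/\sqrt L>2\big(|a|-g_s^*-\lambda/\sqrt j\big)+4\lambda/\sqrt j,
\]
and so $|\tilde x_s-\phi_s|=|a|<3g_s^*$.

Let $s\ge s_0$, so that $\phi_s=0$. If the test fires, the error is zero. Otherwise take $j=\min(s-s_0+1,L)$. Since $\phi_s^{(j)}=0$, we get $|\tilde x_s|=|z_s^{(L)}|\le2g_s^*+6\lambda/\sqrt j$. This suffices if $j>L/2$. If $j\le L/2$, then $|a|/2\le|\phi_s^{(L)}|\le|a|$, and (\ref{step}) gives
\[
|a|\le6g_s^*+14\lambda/\sqrt j,\qquad|\tilde x_s|\le|a|+g_s^*+\lambda/\sqrt L .
\]
By the first inequality, either $|a|\le12g_s^*$ or $ja^2\le784\lambda^2$. The second then gives (\ref{pilotpt}). \hfill$\blacksquare$

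\subsection{Proof of Lemma~\ref{lem:support}}\label{app:support}

Let $\G$ be the event that the following hold for all $i$.
\begin{itemize}
\item[(G1)] For $k\in[K-3B,K]$, $\mathcal E_k$ occurs. If $i$ is active throughout blocks $k-B,\dots,k-1$, then $i\in T_k$ and $\|X_i^k\|>4\lambda$.
\item[(G2)] Within blocks $K-3B,\dots,K$, every sum of $j\le L$ consecutive $\xi_{s,i}$ has absolute value at most $\lambda\sqrt j/2$. Every vector of $B$ consecutive normalized block sums of $\xi_{s,i}$ has norm at most $\lambda$.
\item[(G3)] $L\sum_{k=K-2B}^K\omega_{k,i}^2\le\lambda^2/4$.
\end{itemize}
By Lemma~\ref{lem:screen}, (\ref{smallball}) and $B^2/H\ge\ell$, (G1) fails with probability at most $CB(m^2e^{-h}+Se^{-c\ell})$. Since $T_k$ is determined before block $k$, each $\xi_{s,i}$ is $\Gamma^2$-sub-Gaussian given the past. So, for large $C_1$, (G2) fails with probability at most $CmBL^2e^{-h}$. L\'evy's maximal inequality gives $\E\exp(cL\omega_{k,i}^2)\le2$, and the $\omega_{k,i}$ with $k$ of one parity are independent. So, by the Chernoff bound and for large $C_1$, (G3) fails with probability at most $2me^{-h}$. Since $m^2L^2e^{-h}\le e^{-\ell}$, the bound on $\Pr(\G^c)$ follows. The first claim is immediate from (G2) and (G3).

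\emph{Energy missed by screening.} Let
\[
\Delta=L\sum_{k=K-3B}^K\ \sum_{i\notin T_k}(x^*_{k,i})^2 .
\]
By (\ref{zdecomp}), $\sum_i\gamma_i^2\le C\Delta$. Suppose that $\G$ occurs, that $i\notin T_k$, and that $i$ is active at a time in $\blk_k$. By (G1), that run of activity began with an addition in block $k-j$ for some $0\le j\le B$. This addition is counted in $M_t$.

Fix an addition whose run lasts into the $j$-th following block, say block $k$. The coefficient is active throughout the $(j-1)_+$ blocks before $k$. By Doob's inequality, the maximum of its absolute value over this run, up to the end of block $k$, has fourth moment at most $C(j+1)^2/L^2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:screen} now give
\begin{equation}\label{Delta}
\E[\one_\G\Delta]\le CM_t\sum_{j\ge0}(j+1)e^{-c(j-1)_+^2/H}\le CHM_t .
\end{equation}
If $M_t=0$, then $\Delta=0$ on $\G$.

\emph{Number of support errors.} Work on $\G$. By (G2) and the Cauchy--Schwarz inequality,
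\begin{equation}\label{ZX}
\|Z_i^k-X_i^k\|\le\lambda+\gamma_i\qquad(K-2B\le k\le K).
\end{equation}
Call $i$ \emph{settled} if it does not change in $(t-\tau,t]$ and $\gamma_i\le\lambda$. By (G1) and (\ref{ZX}), a settled $i$ belongs to $F_k$ exactly when it is active. At most $M_t+C\Delta/H$ indices are unsettled. With (\ref{Delta}), this proves the second and fourth claims.

\emph{Energy missed by confirmation.} We have
\begin{equation}\label{xstar}
\sqrt L\,x^*_{k,i}\le|\bar x_{k-1,i}|+\sqrt L\,\omega_{k,i}.
\end{equation}
Indeed, if $i$ is active from the start of $\blk_{k-1}$ through $s\in\blk_k$, then $x_{s,i}$ is within $\omega_{k,i}$ of its average over $\blk_{k-1}$. Otherwise $|x_{s,i}|\le\omega_{k,i}$.

Split $[K-2B,K]$ into three intervals of at most $B$ indices each, and fix $i$. In one interval, let $k^*$ be the last $k$ with $i\in T_k\setminus F_k$, if there is one. For every such $k$ in that interval, $\bar x_{k-1,i}$ is a distinct entry of $X_i^{k^*}$. Since $i$ fails confirmation at $k^*$, (\ref{ZX}) gives $\|X_i^{k^*}\|\le3\lambda+\gamma_i$. By (\ref{xstar}) and (G3),
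\[
L\sum_{k:\ i\in T_k\setminus F_k}(x^*_{k,i})^2\le C(\lambda^2+\gamma_i^2).
\]
The left side is zero for settled $i$. Its sum over unsettled $i$ is at most $C(HM_t+\Delta)$. Adding $\Delta$ and $\sum_i\gamma_i^2$, and using (\ref{Delta}), proves the third claim. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:genie}}\label{app:genie}

\emph{Steady state.} Let $p(z)=\frac12(\sqrt{q^2+4q/z}-q)$, which solves $1/p=1/(p+q)+z$. On $T$, the matrix $P(T)$ is $p(A_T'A_T)$. For $z\in[1/\Gamma,\Gamma]$ we have $c/L\le p(z)\le C/L$. On $T$, the matrix $J(T)$ is symmetric, with eigenvalues $1-zp(z)=p(z)/(p(z)+q)\in(0,1-c/L]$. This gives the first two bounds.

Let $G_T=I_TA'AI_T+I_{T^c}$, so that $P(T)=p(G_T)-p(1)I_{T^c}$. The function $p$ is analytic in the open right half-plane. On a fixed contour around $[1/\Gamma,\Gamma]$ in that half-plane, $|p|\le C/L$. The matrix $G_T-G_{\tilde T}$ has rank at most $2|T\triangle\tilde T|$. Hence so does $(zI-G_T)^{-1}-(zI-G_{\tilde T})^{-1}$, whose operator norm on the contour is at most $C$. Cauchy's integral formula gives the trace norm bound.

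\emph{Size of $P_s^o$.} Let $s_1=\max\{0,(K-3B)L\}$ and $s\ge s_1$. For $s<0$ there is nothing to prove. Put $D_u=I_{N_u\cap\dots\cap N_s}$ and consider the linear estimate
\[
L^{-1}\sum_{u=s-L+1}^sD_uA_{N_u}^\dag y_u .
\]
Each $x_s-D_ux_u=\sum_{u<j\le s}D_j\nu_j$ has covariance at most $qLI$, and so does their average. The noise contributes covariance at most $(\Gamma/L)I$. The KF is the best linear estimate, so $\|P_s^o\|\le qL+\Gamma/L\le C/L$.

\emph{Products of the genie's transition matrices.} Let $J_u^o=(I-P_u^oA'A)I_{N_u}$. The error $e_u=x_u-x_u^o$ satisfies $e_u=J_u^o(e_{u-1}+\nu_u)-P_u^oA'w_u$. Given a unit vector $\psi_s$, define backward in time
\begin{equation}\label{adjoint}
\mu_u=AP_u^o\psi_u,\qquad\psi_{u-1}=(J_u^o)'\psi_u=I_{N_u}(\psi_u-A'\mu_u).
\end{equation}
Then $\psi_s'e_s=\psi_0'e_0+\sum_{u=1}^s(\psi_{u-1}'\nu_u-\mu_u'w_u)$. Taking variances,
\begin{equation}\label{energy}
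\sum_{u=1}^s\big(q\|\psi_{u-1}\|^2+\|\mu_u\|^2\big)\le\|P_s^o\|\le C/L .
\end{equation}
Let $s_1\le u\le s$. Either $[u,u+L)$ contains $s$, or by (\ref{energy}) it contains a $j<s$ with $\|\psi_j\|^2\le C/(qL^2)$. In both cases there is a $j\le s$ in this interval with $\|\psi_j\|\le C$. By (\ref{adjoint}), (\ref{energy}) and the Cauchy--Schwarz inequality,
\[
\|\psi_u\|\le\|\psi_j\|+\sqrt\Gamma\sum_{u<l\le j}\|\mu_l\|\le C .
\]
Thus $\|J_s^o\cdots J_{u+1}^o\|\le C$.

\emph{Comparison.} For positive definite $Q_1,Q_2$, a positive semidefinite $G$, and $\Phi_j=(Q_j^{-1}+G)^{-1}$, we have the standard Riccati identity
\[
\Phi_1-\Phi_2=\Phi_1Q_1^{-1}(Q_1-Q_2)Q_2^{-1}\Phi_2=(I-\Phi_1G)(Q_1-Q_2)(I-G\Phi_2).
\]
Apply it on $N_u$ with $G=A_{N_u}'A_{N_u}$, and with $Q_1,Q_2$ the restrictions of $P_{u-1}^o+qI$ and $P(N_u)+qI$. For $\Lambda_u=P_u^o-P(N_u)$, this gives
\[
\Lambda_u=J_u^o\big[\Lambda_{u-1}+P(N_{u-1})-P(N_u)\big]J(N_u).
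\]
Iterating from $s_1$ and using the bounds above,
\[
\|\Lambda_s\|_*\le C(1-c/L)^{s-s_1}\|\Lambda_{s_1}\|_*+CM_t/L .
\]
If $s_1=0$, then $t<\tau$, so $N_0=\emptyset$ and $\Lambda_0=0$. Otherwise $s-s_1\ge BL$ for the times in the lemma, and $\|\Lambda_{s_1}\|_*\le CS/L$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:regret}}\label{app:main}

Throughout, $k\in[K-2B,K]$ and $s\in\blk_k$. Write $F=F_k$, $P=P(F)$ and $J=J(F)$. We separate out the effect of the gain mismatch by defining
\begin{equation}\label{zeta}
\zeta_s=J\zeta_{s-1}+I_F(P-P_s^o)A'\iota_s .
\end{equation}
Here and below, $\zeta_{s-1}$ is read as zero when $s$ is the first time of its block. Let $\G_t$ be the intersection of $\G$ with the event that, for all these $s$,
\begin{equation}\label{sup}
\|x_s-x_s^-\|_\infty\le\lambda/\sqrt L,\qquad\|\zeta_s\|_\infty\le\lambda/\sqrt L .
\end{equation}

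\emph{Step 1: a pathwise bound on $\G_t$.} Define the following vectors, supported on $F$:
\[
d_s=\check x_s-I_Fx_s^--\zeta_{s-1},\qquad v_s=\xhat_s-I_Fx_s^o-\zeta_s .
\]
Substituting $y_s=Ax_s^-+\iota_s$ in $\xhat_s=J\check x_s+PA'y_s$ gives
\begin{equation}\label{vrec}
v_s=Jd_s+PA'AI_{F^c}x_s^-,\qquad\diff_s=v_s+\zeta_s-I_{F^c}x_s^o .
\end{equation}

Let $E_k$ be the set of $i$ that change in $\blk_{k-1}\cup\blk_k$ or have $\gamma_{k,i}>\lambda$. Let $R=R_k=F_k\setminus E_k$. For $i\in R$, Lemma~\ref{lem:pilot} and (\ref{sup}) show that $x^-_{s,i}+\zeta_{s-1,i}$ lies in the clipping interval. Also $x^-_{s,i}=x^o_{s-1,i}$. Clipping cannot increase the distance to a point of the interval, so for $i\in R$,
\begin{equation}\label{clip}
|d_{s,i}|\le2\rho,\qquad
|d_{s,i}|\le\begin{cases}|\diff_{s-1,i}|&\text{if }s=kL+1,\\|v_{s-1,i}|&\text{otherwise.}\end{cases}
\end{equation}
For every $i\in F$, (\ref{sup}) gives $|d_{s,i}|\le2\rho+|\tilde x_{s,i}-x_{s,i}|$. We have $\sum_k\gamma_{k,i}^2\le2\gamma_i^2$ and $\sum_k|E_k|\le2M_t+2\lambda^{-2}\sum_i\gamma_i^2$. Lemma~\ref{lem:pilot} therefore gives
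\begin{equation}\label{exc}
\sum_k\Big(L\rho^2|E_k|+\sum_{s\in\blk_k}\|I_{E_k}d_s\|^2\Big)\le C\Big(HM_t+\sum_i\gamma_i^2\Big).
\end{equation}

Set
\begin{gather*}
f_s=\|I_{E_k}d_s\|+\|I_{F^c}x_s^-\|,\qquad r_s=\|\zeta_s\|+\|I_{F^c}x_s^o\|,\qquad\alpha_k=\|I_{R_k}d_{kL+1}\|,\\
\beta_k^2=\rho^2|E_k|+r_{(k+1)L}^2+\frac1L\sum_{s\in\blk_k}(f_s^2+r_s^2).
\end{gather*}
By Lemma~\ref{lem:genie}, $\|I_RJI_{E_k}\|=\|I_RPA'AI_{F\cap E_k}\|\le C/L$. So (\ref{vrec}) yields
\[
\|I_Rv_s\|\le(1-c/L)\|I_Rd_s\|+Cf_s/L,\qquad\|v_s\|\le\|I_Rd_s\|+Cf_s .
\]
Iterating the first inequality with (\ref{clip}), we get $\|I_Rd_s\|\le\alpha_k+C\beta_k$ throughout the block, and $\|I_Rv_{(k+1)L}\|\le e^{-c}\alpha_k+C\beta_k$.

To pass to block $k+1$, use the first bound of (\ref{clip}) on $R_{k+1}\cap E_k$ and the second on $R_{k+1}\setminus E_k$. This gives
\[
\alpha_{k+1}\le2\rho\sqrt{|E_k|}+\|I_{R_k}v_{(k+1)L}\|+r_{(k+1)L}\le e^{-c}\alpha_k+C\beta_k .
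\]
Whatever happened earlier, (\ref{clip}) gives $\alpha_{K-2B}^2\le8S\rho^2\le CSH/L$. Also $\|\diff_s\|\le\alpha_k+C(\beta_k+f_s+r_s)$. Solving the recursion and applying the Cauchy--Schwarz inequality, we obtain, for $k\ge K-B$,
\begin{equation}\label{path}
\|\diff_s\|^2\le C\Big(\frac{SH}{L}e^{-cB}+f_s^2+r_s^2+\sum_{j=K-2B}^ke^{-c(k-j)}\beta_j^2\Big).
\end{equation}

\emph{Step 2: the choice of $C_0$.} The remainder terms below are bounded by $C\eta$, where $\eta=S^4h^2e^{-c\ell}$ and $C,c$ do not depend on $C_0$. Let $Q=S\log(mL)/\eps\ge1/\eps\ge2$. Then $h\le4\ell Q$, and so
\[
\eta\le16\ell^2Q^6e^{-c\ell}\le CQ^{6-cC_0/2}.
\]
We choose $C_0$ large enough that these terms satisfy $C\eta\le\eps^2$.

\emph{Step 3: the second claim.} Let the noise be Gaussian. By Lemma~\ref{lem:genie}, the errors $x_s-x_s^-$ and $x_s-x_s^o$ have covariances at most $(C/L)I_{N_s}$. Hence $\iota_s$ has covariance at most $CI$. Both errors, and all the innovations of block $k$, are independent of $y_1,\dots,y_{kL}$, and therefore of $F_k$. The innovations are also independent of each other.

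The matrix $P-P_s^o$ has norm at most $C/L$ and is supported on $F\cup N_s$, and $\|A_{F\cup N_s}\|^2\le2\Gamma$. So, given $F$, the vector $\zeta_s$ is a sum of at most $L$ independent centered Gaussian vectors, each with covariance at most $CL^{-2}I$. For large $C_1$, (\ref{sup}) thus fails with probability at most $CmBLe^{-h}$. It follows that $\Pr(\G_t^c)\le C\eta\le\eps$.

Let $\bar M=M_t+S^2Be^{-c\ell}$. By Lemma~\ref{lem:support} and $|F\triangle N_s|\le3S$, we have $\E|F\triangle N_s|\le C\bar M$. By Lemma~\ref{lem:genie},
\[
\E\|P-P_s^o\|_F^2\le\frac CL\,\E\|P-P_s^o\|_*\le\frac{C\bar M}{L^2}.
\]
The independence noted above now gives
\begin{equation}\label{moments}
\E\|\zeta_s\|^2+\E\|I_{F^c}(x_s-x_s^-)\|^2+\E\|I_{F^c}(x_s-x_s^o)\|^2\le C\bar M/L .
\end{equation}
Combining (\ref{exc}), (\ref{moments}) and the third claim of Lemma~\ref{lem:support},
\[
\E\Big[\one_{\G_t}L\sum_k\beta_k^2\Big]\le C(HM_t+B\bar M)\le C(HM_t+\eta).
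\]
The interval $(t-BL,t]$ lies in blocks $K-B,\dots,K$. Summing (\ref{path}) over it, and using $BSHe^{-cB}\le\eta$, proves the second claim.

\emph{Step 4: the first claim.} Now let $M_t=0$, with noise as in Assumption~\ref{ass}. Define $\zeta_s^N$ by (\ref{zeta}) with $F$ replaced by the deterministic set $N=N_t$. On $\G$ we have $F_k=N$, $E_k=\emptyset$, $\zeta_s=\zeta_s^N$, $f_s=0$ and $r_s=\|\zeta_s^N\|$.

The innovations are still uncorrelated, with the same covariances as in Step 3. So $\zeta_s^N$ has covariance at most $(C/L)I$, and Lemma~\ref{lem:genie} gives $\E\|\zeta_s^N\|^2\le CSe^{-cB}/L$. Each coordinate of $\zeta_s^N$ and of $x_s-x_s^-$ is a deterministic linear function of the independent vectors $x_0,\nu_u,w_u$. It is therefore sub-Gaussian with parameter at most $\Gamma$ times its variance. As before, $\Pr(\G_t^c)\le C\eta$.

By (\ref{path}), $\E[\one_{\G_t}\|\diff_t\|^2]\le C\eta/L$. By Markov's inequality, the event that $\G_t$ occurs and $\|\diff_t\|^2\le\eps/L$ has probability at least $1-C\eta/\eps\ge1-\eps$. On this event $\Nhat_t=N_t$. Since $1/L\le\sys$, the first claim follows.

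\emph{Proof of Corollary~\ref{cor:regret}.} For Gaussian noise, $x_t^o$ is the conditional mean of $x_t$, which gives the equality. Apply the second claim at the positive times among $t_{\max},t_{\max}-BL,t_{\max}-2BL,\dots$. Each change is counted in at most five of the corresponding $M_t$. So the events $\G_t$ contribute at most $C(hM+1)$ in total.

For their complements, steps 3 and 4 of the algorithm always give
\[
\|\xhat_s\|\le\sqrt m\,\rho+C\|y_s\|+\frac CL\sum_{s-L<u\le s}\|y_u\| .
\]
Also $\E\|x_s^o\|^4\le\E\|x_s\|^4$. Hence $(\E\|\diff_s\|^4)^{1/2}\le Cm(h+t_{\max})$. By the Cauchy--Schwarz inequality, the complements contribute at most $Cm(h+t_{\max})t_{\max}\sqrt\eps\le Ch$. Finally, $h\le C\log(mLt_{\max})$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Generate $S$ independent random walks $\phi^1,\dots,\phi^S$, started at zero with increment variance $q$. Place them at random distinct positions, chosen independently of the walks. It is enough to prove each bound on average over the positions. Given a level $E$, call a walk \emph{quiet} if $\sum_{s\le t}\phi_s^2\le E$.

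Suppose that we reveal all the walks, and all positions except that of one quiet walk, which is uniform on $m'\ge2$ indices. Subtract the revealed part of the signal. Under each hypothesis the data have Kullback--Leibler divergence at most $E/2$ from pure noise, and at most $2E$ from the data under any other hypothesis. By the Fano and Bretagnolle--Huber inequalities \cite[Ch.~2]{tsybakov}, the latter averaged over pairs, any guess of the position is wrong with probability at least
\begin{equation}\label{fano}
\max\Big\{1-\frac{E/2+\log2}{\log m'},\ \frac14e^{-2E}\Big\}.
\end{equation}

\emph{First claim.} Choose the distinct positions uniformly, and let $E=\frac1{16}\log(m/\eps)$. Then $qt^2\le\frac19E\log(S/\eps)$. Standard Brownian motion on $[0,1]$ stays in $[-a,a]$ with probability \cite{feller}
\[
\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2/(8a^2)}\ge\frac12e^{-2/a^2}.
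\]
Taking $a^2=E/(qt^2)$ shows that each walk is quiet with probability at least $\frac12(\eps/S)^{1/4}$. So a quiet walk exists with probability at least $\frac14\eps^{1/4}$.

On that event, hide the position $i$ of the first quiet walk. Then $m'=m-S+1>m/2$. If $m\ge1/\eps$, then $E\le\frac18\log m$, and the first term of (\ref{fano}) is at least $1/2$ for small $\eps$. If $m<1/\eps$, the second term is at least $\frac14\eps^{1/4}$. So every guess of $i$ is wrong with conditional probability at least $\frac14\eps^{1/4}$.

Guess the unrevealed index at which $|\xhat_t|$ is largest. This guess is right if $\|\diff_t\|\le\sqrt{\eps\sys}$ and $|x^o_{t,i}|>2\sqrt{\eps\sys}$. We show that the second condition rarely fails. Given the walks and their positions, $x^o_{t,i}$ is Gaussian with variance $\sum_u\|\mu_u\|^2$, where $\mu_u$ is given by (\ref{adjoint}) with $\psi_t$ the $i$-th coordinate vector. For a large constant $C_2$ and small $\eps$, we have $t\ge C_2L$, and (\ref{energy}) gives a $u\in[t-C_2L,t)$ with $\|\psi_u\|\le1/2$. Since $\psi_{u,i}=1-\sum_{u<j\le t}a_i'\mu_j$, it follows that $\sum_j\|\mu_j\|^2\ge1/(4C_2L)$. As $\sys\le2/L$, the conditional probability that $|x^o_{t,i}|\le2\sqrt{\eps\sys}$ is at most $C\sqrt\eps$. Altogether, for small $\eps$,
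\[
\Pr(\|\diff_t\|^2>\eps\sys)\ge\tfrac14\eps^{1/4}\big(\tfrac14\eps^{1/4}-C\sqrt\eps\big)>\eps .
\]

\emph{Second claim.} Take $S$ disjoint groups of $m'=\lfloor m/S\rfloor\ge16$ indices, and place one walk uniformly in each group. Let $E=\frac12\log m'$ and $t=\lfloor\sqrt{E/(12q)}\rfloor$. By Markov's inequality, a walk fails to be quiet with probability at most $qt^2/E\le1/12$. Since $\E\phi_s^4=3q^2s^2$, the Cauchy--Schwarz inequality gives $\E[\phi_s^2\one\{\text{quiet}\}]\ge qs/2$.

Let $s\le t$. For a quiet walk, (\ref{fano}) shows that the largest entry of $|\xhat_s|$ in its group is at the wrong index with probability at least $1/2$. In that case the squared error in the group is at least $\min_u\{(\phi_s-u)^2+u^2\}=\phi_s^2/2$. Hence $\E\|\xhat_s-x_s\|^2\ge Sqs/8$. On the other hand, $\E\|x_s^o-x_s\|^2\le CS/L$ by the bound on $P_s^o$ in Appendix~\ref{app:genie}. For each fixed $N$, $x_s^o$ is the conditional mean of $x_s$, and so
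\[
\sum_{s=1}^t\E\|\diff_s\|^2\ge\frac{Sqt^2}{16}-\frac{CSt}{L}\ge S\big(cE-C\sqrt E\big).
\]
This is at least $cS\log(m/S)$ when $m/S$ is large enough. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kfcsicip} N.~Vaswani, ``Kalman filtered compressed sensing,'' in \emph{Proc. ICIP}, 2008.
\bibitem{kfcs} N.~Vaswani, ``KF-CS: Compressive sensing on Kalman filtered residual,'' arXiv:0912.1628, 2009.
\bibitem{dantzig} E.~Cand\`es and T.~Tao, ``The Dantzig selector: Statistical estimation when $p$ is much larger than $n$,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{lscs} N.~Vaswani, ``LS-CS-residual (LS-CS): Compressive sensing on least squares residual,'' \emph{IEEE Trans. Signal Process.}, 2010. arXiv:0911.5524.
\bibitem{zhan} J.~Zhan and N.~Vaswani, ``Time invariant error bounds for modified-CS based sparse signal sequence recovery,'' \emph{IEEE Trans. Inf. Theory}, 2015. arXiv:1305.0842.
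\bibitem{review} N.~Vaswani and J.~Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' \emph{IEEE Trans. Signal Process.}, 2016. arXiv:1602.04518.
\bibitem{charles} A.~Charles, A.~Balavoine, and C.~Rozell, ``Dynamic filtering of time-varying sparse signals via $\ell_1$ minimization,'' \emph{IEEE Trans. Signal Process.}, 2016. arXiv:1507.06145.
\bibitem{kim} J.~M. Kim, O.~K. Lee, and J.~C. Ye, ``Exact dynamic support tracking with multiple measurement vectors using compressive MUSIC,'' arXiv:1110.0378, 2011.
\bibitem{ekf} T.~Kailath, A.~H. Sayed, and B.~Hassibi, \emph{Linear Estimation}. Prentice Hall, 2000.
\bibitem{zhangrao} Z.~Zhang and B.~D. Rao, ``Exploiting correlation in sparse signal recovery problems: Multiple measurement vectors, block sparsity, and time-varying sparsity,'' arXiv:1105.0725, 2011.
\bibitem{yuanlin} M.~Yuan and Y.~Lin, ``Model selection and estimation in regression with grouped variables,'' \emph{J. Roy. Statist. Soc. B}, vol.~68, 2006.
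\bibitem{brt} P.~Bickel, Y.~Ritov, and A.~Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, 2009.
\bibitem{ftz} S.~Foucart, E.~Tadmor, and M.~Zhong, ``On the sparsity of LASSO minimizers in sparse data recovery,'' arXiv:2004.04348, 2020.
\bibitem{feng} P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. ICASSP}, 1996.
\bibitem{davies} M.~E. Davies and Y.~C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, 2012. arXiv:1004.4529.
\bibitem{lepski} O.~V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1990.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
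\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\end{thebibliography}
\end{document}
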